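# The Slowest Monotone Tail Index on a Countably Infinite Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail index of a distribution $\{p_k\}$ is the sequence $t_n=n\sum_k p_k(1-p_k)^n$. For a geometric distribution it oscillates forever. We ask how heavy a tail must be for the oscillation to stop. If infinitely many $p_k$ are positive and $t_n$ is eventually monotone, then
$$\pi^2t_n\ \ge\ \ln\ln n+\tfrac52\ln\ln\ln n+\ln(8/\pi)-o(1),$$
and some such distribution attains this bound. If infinitely many $p_k$ are positive and $p_k=O(\exp\{-\pi^2k/(\ln k+\frac32\ln\ln k+b)\})$ for some $b<\ln(8\pi/e)$, then $t_n$ changes direction infinitely often, and the constant $\ln(8\pi/e)$ cannot be increased. No regularity of $\{p_k\}$ is assumed. We also bound the number of changes of direction from below, and we extend the results to the expected number of letters seen $r$ times.

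*MSC 2020:* 60C05, 40E05, 42A38. *Keywords and phrases:* tail index, domains of attraction, infinite occupancy scheme, Good–Turing counts, Beurling–Selberg functions.

## 1. Introduction and Summary.

Let $P=\{p_k;k\ge1\}$ be a probability distribution on a countable alphabet, and let $\mathscr P_+$ be the class of those $P$ with infinitely many positive $p_k$. Write $N_r(n)$ for the number of letters seen exactly $r$ times in an iid sample of size $n$. Zhang (2018) attaches to $P$ the tail index
$$t_n=n\sum_{k\ge1}p_k(1-p_k)^n,$$
which is $n$ times the probability that observation $n+1$ is a new letter.

In the terminology of the 2015 preprint of that paper, $P$ lies in Domain 0 if $t_n\to0$, in Domain 1 if $0<\limsup t_n<\infty$, and in Domain 2 if $t_n\to\infty$. Domain 0 consists of the finitely supported distributions, and exact power laws lie in Domain 2. Geometric distributions lie in Domain 1, and Zhang shows that their tail indices oscillate without a limit. This raises a question: as the tail is made heavier, where can the oscillation first stop? The answer turns out to lie strictly inside Domain 2.

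An informal calculation suggests where to look. A geometric sequence with $c$ letters per unit of $\ln(1/p)$, for large $c$, has a tail index close to $c$. The index carries a small ripple, whose slope against $\ln n$ has amplitude about $8\pi^2c^{5/2}e^{-\pi^2c}$. To hide the ripple, the level $c$ must climb at least this fast, which leads to $c\approx\pi^{-2}\ln\ln n$. The difficulty is to show that irregular probabilities cannot cancel the ripple. We prove that wherever the index is high and nearly constant, the probabilities are forced to be almost geometric.

**Remark 1.** Since $t_n=\frac n{n+1}\mathrm EN_1(n+1)$, the question belongs to the occupancy scheme of Karlin (1967), surveyed by Gnedin, Hansen and Pitman (2007). Bogachev, Gnedin and Yakubovich (2008) characterize boundedness of $\mathrm EN_1(n)$. Lemma 5.1 of Barbour and Gnedin (2009), together with the ratio test in their Section 4, implies that $\mathrm EN_1(n)$ never has a finite positive limit. These results show that an eventually monotone tail index in $\mathscr P_+$ must diverge. We know of no earlier bound on the rate.

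**Remark 2.** The ripple of a geometric sequence, and its expression through the gamma function, are classical; see Flajolet, Gourdon and Dumas (1995). Extremal properties of equally spaced points are known in related periodic problems. Examples are quadrature with variation diminishing kernels (Nguyen Thi Thieu Hoa, 1987) and sums of Gaussians (Faulhuber and Steinerberger, 2023). Our configurations are not periodic and have no prescribed density. We borrow two tools: deconvolution on a bounded band of frequencies, from Tauberian remainder theory (Ganelius, 1971), and the extremal functions of Beurling and Selberg (Vaaler, 1985).

**Definition 1.** For a real sequence $\{s_n\}$, let $R(n)$ be one plus the number of sign changes in $s_2-s_1,\dots,s_n-s_{n-1}$, with zeros ignored. The sequence is *eventually monotone* if $R(n)$ is bounded. Otherwise it is said to *oscillate*.

Let $K(n)=\#\{k;p_k\ge1/n\}$. For the tail index, our main conclusions are the following.

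1. If $P\in\mathscr P_+$ and $t_n$ is eventually monotone, then
$$\liminf_{n\to\infty}\left(\pi^2t_n-\ln\ln n-\tfrac52\ln\ln\ln n\right)\ge\ln(8/\pi).$$
For some such $P$ the expression in parentheses converges to $\ln(8/\pi)$.
2. Let $q_k=\exp\{-\pi^2k/(\ln k+\frac32\ln\ln k+b)\}$. If $b<\ln(8\pi/e)$, then $t_n$ oscillates for every $P\in\mathscr P_+$ with $p_k=O(q_k)$. If $p_k$ is a positive constant multiple of $q_k$ for large $k$, then $t_n$ is eventually monotone exactly when $b>\ln(8\pi/e)$.
3. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $P$ and all $n$,
$$K(n)\le C_\varepsilon R(n)\exp\{(1+\varepsilon)\pi^2\max_{m\le n}t_m\}.$$
The constant $\pi^2$ cannot be lowered.

Two further conclusions are obtained along the way.

1. The distributions with $p_k\propto e^{-ak/\ln k}$ for large $k$, where $a>0$, all lie in Domain 2. Their tail index is eventually monotone exactly when $a<\pi^2$.
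2. The three main conclusions hold for $r\,\mathrm EN_r(n)$, with lower order terms and constants that depend on $r$.

Section 2 proves the general bounds. Section 3 constructs the distributions that show they are sharp. Section 4 applies them to Good–Turing counts.

## 2. Main Results.

Fix an integer $r\ge1$ and one of the two sequences $\beta_n=n^r$ and $\beta_n=(n+1)\cdots(n+r)$. We study
$$s_n=\frac{\beta_n}{(r-1)!}\sum_kp_k^r(1-p_k)^n. \tag{1}$$
The first choice with $r=1$ gives $t_n$, and the second gives $r\,\mathrm EN_r(n+r)$. From now on $R(n)$ refers to $\{s_n\}$. Put
$$\kappa_r=\ln\frac{2^{r+2}}{\pi^r(r-1)!},\qquad b_r=\kappa_r+\ln\pi^2-1,$$
so that $\kappa_1=\ln(8/\pi)$ and $b_1=\ln(8\pi/e)$. Letters of probability zero are omitted from all sums. Unless stated otherwise, constants $C$ depend only on $r$ and on their subscripts.

Let
$$x_k=\ln\frac1{p_k},\qquad g(u)=\frac{e^{ru-e^u}}{(r-1)!},\qquad F(u)=\sum_kg(u-x_k),\qquad M(u)=\max_{v\le u}F(v).$$
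The function $g$ is a probability density with $|g^{(j)}(u)|\le C_je^{-|u|}$ for every $j\ge0$. In particular $F$ is smooth.

With the convention $\hat f(\xi)=\int f(u)e^{-2\pi i\xi u}du$, we have $\hat g(\xi)=\Gamma(r-2\pi i\xi)/\Gamma(r)$, which never vanishes. Stirling's formula gives $1/|\hat g(\xi)|\le Ce^{\pi^2|\xi|}$ and, as $c\to\infty$,
$$A(c):=2c\,|\widehat{g'}(c)|=\pi^{-2}e^{\kappa_r}(\pi^2c)^{r+3/2}e^{-\pi^2c}\,\bigl(1+O(1/c)\bigr). \tag{2}$$
On the line $\operatorname{Re}z=r$, the function $\Gamma'/\Gamma$ is $O(\ln(2+|z|))$ and its derivatives are bounded. Hence
$$|f^{(j)}(\xi)|\le C_j\ln^j(2+|\xi|)\,|f(\xi)|\qquad\text{for }f=\hat g\text{ and for }f=1/\hat g. \tag{3}$$

The first lemma is a routine Poisson approximation.

**Lemma 1.** *We have $M(u)\le Ce^u$ for all $u$, and $M(u)=o(e^u)$ as $u\to\infty$. For $n\ge1$ and $\ln n\le u\le\ln(n+1)$,*
$$|s_n-F(u)|+|n(s_{n+1}-s_n)-F'(u)|\le Ce^{-u}M(u). \tag{4}$$

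*Proof.* We have $e^{-u}F(u)=\sum_kp_k\,(e^up_k)^{r-1}e^{-e^up_k}/(r-1)!$. This is bounded by $C$, and it tends to $0$ by dominated convergence. The first two claims follow.

Put $z_k=np_k$. Since $\beta_n=n^r(1+O(1/n))$ and $n(\beta_{n+1}-\beta_n)=rn^r(1+O(1/n))$,
$$n(s_{n+1}-s_n)=\frac1{(r-1)!}\sum_kz_k^r(1-p_k)^n\left[r-z_k+O\Bigl(\frac{1+z_k}n\Bigr)\right].$$
On the other hand, $F'(\ln n)=\sum_kz_k^re^{-z_k}(r-z_k)/(r-1)!$. We use the inequality $0\le e^{-z_k}-(1-p_k)^n\le z_k^2e^{-z_k}/n$. It shows that at $u=\ln n$ the left side of (4) is at most
$$\frac Cn\sum_kz_k^r(1+z_k)^3e^{-z_k}\le\frac CnF(\ln n-1).$$
Similarly $|F'(v)|+|F''(v)|\le CF(v-1)$ for all $v$. As $0\le u-\ln n\le1/n\le2e^{-u}$, we obtain (4). $\Box$

The next lemma removes the letters that are too rare to matter at a given sample size.

**Lemma 2.** *Let $U\ge0$ and $c\ge M(U)$. Put $\nu=\sum_{x_k\le U}\delta_{x_k}$ and $G=g*\nu$. There is a constant $C_0$, depending only on $r$, such that:*

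1. *$\nu(J)\le C_0c$ for every interval $J$ of length one, and $0\le G\le\min(F,Cc)$;*
2. *$|F(u)-G(u)|+|F'(u)-G'(u)|\le Cce^{u-U}$ for $u\le U$;*
3. *$|G'(u)|\le Cc\,e^{-\operatorname{dist}(u,[0,U])}$ for all $u$.*

*Proof.* For $v\le U$ we have $c\ge F(v)\ge\nu([v-1,v])\min_{[0,1]}g$. This gives the bound on $\nu(J)$. Since $\nu$ is supported in $[0,U]$, the rest of part 1 and part 3 follow from the exponential decay of $g$ and $g'$. For $u\le U<x$,
$$g(u-x)\le e\cdot e^{u-U}g(U-x),\qquad|g'(u-x)|\le rg(u-x).$$
Summing over $x=x_k>U$ gives part 2. $\Box$

The low frequencies of $\nu$ can be recovered from $G$ at a known cost.

**Lemma 3.** *For each $\Delta\ge1$ there are Schwartz functions $\rho$ and $h$ such that $\rho$ is even, $\hat\rho=1$ on $[-\Delta,\Delta]$, $h*g=\rho$, $\int h=1$, and*
$$|\rho(x)|\le\frac{C\Delta}{(1+|x|)^3},\qquad|h(x)|\le\frac{C\Delta^2e^{\pi^2\Delta}}{(1+|x|)^3}.$$

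*Proof.* Fix a smooth function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define $\hat\rho(\xi)=\chi(|\xi|-\Delta)$ and $\hat h=\hat\rho/\hat g$. Both vanish outside $[-\Delta-1,\Delta+1]$. The derivatives of $\hat\rho$ of orders $0$ to $3$ are bounded by $C$. By (3), those of $\hat h$ are bounded by $C\Delta e^{\pi^2\Delta}$. Fourier inversion and three integrations by parts give the estimates. $\Box$

**Theorem 1.** *For every $\varepsilon>0$, every distribution $P$ and every $n\ge1$,*
$$K(n)\le C_\varepsilon\,R(n)\exp\Bigl\{(1+\varepsilon)\pi^2\max_{m\le n}s_m\Bigr\}.$$

*Proof.* Put $s^*=\max_{m\le n}s_m$, $U=\ln n$ and $c=M(U)+1$. Lemma 1 gives $|c-s^*|\le C$, and also
$$\int_0^U|F'|\le\sum_{m<n}|s_{m+1}-s_m|+Cc\le R(n)s^*+Cc.$$
Take $\nu$ and $G$ from Lemma 2. Then $\nu$ has total mass $K(n)$, and $\|G'\|_1\le CcR(n)$.

Choose a smooth, even, real function $\eta$ supported in $[-\frac12,\frac12]$, with $\int\eta=1$ and $\int\eta^2<1+\varepsilon/2$. Let $\Delta=(1+\varepsilon/2)c$ and $\phi(x)=\hat\eta(\Delta x)^2$. Then $\phi\ge0$, $\phi(0)=1$, and $\hat\phi$ is supported in $[-\Delta,\Delta]$. Moreover $\int\phi=\theta/c$, where $\theta<1$ depends only on $\varepsilon$.

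With $h$ from Lemma 3, put $\psi=\phi*h$. Then
$$\psi*G=\phi*\nu,\qquad\int\psi=\frac\theta c,\qquad|\psi(x)|\le\frac{C_\varepsilon c^2e^{\pi^2\Delta}}{(1+|x|)^3}.$$
At an atom $y$ of $\nu$ we have $(\phi*\nu)(y)\ge1$ and $G(y)\le c$. Therefore
$$1-\theta\le\int|\psi(v)|\,|G(y-v)-G(y)|\,dv\le C_\varepsilon c^2e^{\pi^2\Delta}\int\frac{|G'(u)|}{(1+|u-y|)^2}\,du.$$
Integrating against $d\nu(y)$ and using part 1 of Lemma 2 gives $(1-\theta)K(n)\le C_\varepsilon c^4e^{\pi^2\Delta}R(n)$. Since $c\le s^*+C$, the theorem follows. $\Box$

**Corollary 1.** *Let $P\in\mathscr P_+$.*

1. *If $s_n$ is eventually monotone, then it is eventually non-decreasing and tends to infinity.*
2. *If $\liminf s_n>0$ and $\limsup\pi^2s_n/\ln\ln n\le\alpha<1$, then $R(n)\ge(\ln n)^{1-\alpha-o(1)}$.*

*Proof.* In part 1, $R(n)$ is bounded and $K(n)\to\infty$, so Theorem 1 forces $s_n$ to be unbounded.

In part 2, Lemma 1 gives $\liminf_{u\to\infty}F(u)>0$ and $M(\ln n)=O(\ln\ln n)$. By part 2 of Lemma 2,
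$$K(n)=\int G\ge\int_{-\infty}^{\ln n}F-CM(\ln n).$$
Hence $\liminf K(n)/\ln n>0$, and Theorem 1 applies. $\Box$

To obtain exact constants we need the local structure of $\nu$ at points where $G$ is nearly constant.

**Definition 2.** Let $\nu$ be a finite sum of unit point masses, repetitions allowed, and let $G=g*\nu$. We call $\nu$ *flat at $y$ with level $c$* if $G(y)=c$, if $\nu(J)\le2C_0c$ for all intervals $J$ of length one, and if
$$|G(v)-c|\le e^{-\pi^2c+2\sqrt c}\,|v-y|\qquad\text{for all }v.$$

We use the following theorem of Beurling and Selberg; see Vaaler (1985). *For $x<x'$ and $\Delta\ge1$ there are continuous integrable functions $S_\pm$, with Fourier transforms supported in $[-\Delta,\Delta]$, such that*
$$S_-\le1_{(x,x')}\le1_{[x,x']}\le S_+,\qquad\int S_\pm=x'-x\pm\frac1\Delta, \tag{5}$$
*and $|S_\pm(v)|\le1_{[x,x']}(v)+C(1+|v-x|)^{-2}+C(1+|v-x'|)^{-2}$.*

The next lemma shows that a flat measure is locally close to an arithmetic progression of step $1/c$.

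**Lemma 4.** *Let $\nu$ be flat at $0$ with a sufficiently large level $c$, and put $\Delta=c-\sqrt c$.*

1. *If $S$ is continuous and integrable and $\hat S$ is supported in $[-\Delta,\Delta]$, then*
$$\Bigl|\int S\,d\nu-c\int S\Bigr|\le e^{-\sqrt c}\int|S(x)|(1+|x|)^{1/2}dx.$$
2. *There is a complex number $\omega$ with $|\omega|=1$ such that $|e^{-2\pi icx}-\omega|\le Cc^{-1/2}$ for every atom $x$ of $\nu$ in $[-c,c]$.*

*Proof.* Take $\rho$ and $h$ from Lemma 3. Since $\rho*\nu=h*G$ and $\int h=1$, flatness gives
$$|(\rho*\nu)(x)-c|\le\int|h(x-v)|\,|G(v)-c|\,dv\le Cc^2e^{-(\pi^2-2)\sqrt c}(1+|x|).$$
By the bounds on $\rho$ and on $\nu(J)$, the same quantity is at most $Cc^2$. The geometric mean of the two bounds is at most $e^{-\sqrt c}(1+|x|)^{1/2}$ for large $c$. Since $S=S*\rho$ and $\rho$ is even, $\int S\,d\nu=\int S(x)(\rho*\nu)(x)\,dx$. This proves part 1.

Let $x<x'$ be atoms in $[-c,c]$, and let $j$ be the integer $\nu((x,x'))+1$. Then $\nu([x,x'])\ge j+1$. Apply part 1 to the functions in (5). The error in each case is at most $\epsilon=Cc^{3/2}e^{-\sqrt c}$, so
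$$j+1\le c(x'-x)+\frac c\Delta+\epsilon,\qquad j-1\ge c(x'-x)-\frac c\Delta-\epsilon.$$
Thus $|c(x'-x)-j|\le c/\Delta-1+\epsilon\le Cc^{-1/2}$, which proves part 2. $\Box$

Fix an even Schwartz function $w\ge0$ with $\int w=1$ and with $\hat w$ supported in $[-1,1]$. Write $f^-=\max(-f,0)$. The next lemma says that near a flat point, $G$ must either rise at a definite rate or decrease somewhere.

**Lemma 5.** *For each integer $L\ge3$ there is a number $c_L$ with the following property. If $\nu$ is flat at $y$ with level $c\ge c_L$, then*
$$(w*G')(y)+L\,\bigl(w*(G')^-\bigr)(y)\ge(1-2/L)\,A(c). \tag{6}$$

*Proof.* By translation we may take $y=0$. For $0\le m<L$ let
$$J_m=\int w(u)e^{-2\pi imcu}G'(u)\,du=\int e^{-2\pi imcx}Q_m(x)\,d\nu(x),$$
where
$$Q_m(x)=\int w(x+v)e^{-2\pi imcv}g'(v)\,dv=\int_{-1}^1\hat w(\xi)\,\widehat{g'}(mc-\xi)\,e^{2\pi i\xi x}d\xi.$$
By (2), (3) and two integrations by parts,
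$$|Q_m(x)|\le C_L\,\frac{A(mc)\ln^2c}{c\,(1+|x|)^2}\qquad(1\le m<L). \tag{7}$$
For $2\le m<L$ this gives $|J_m|\le C_LA(mc)\ln^2c=o(A(c))$. Here and below the estimates are uniform in $\nu$ as $c\to\infty$.

For $m=1$, use part 2 of Lemma 4 on $[-c,c]$, and use (7) both inside and outside that interval. The result is
$$J_1=\omega\int Q_1\,d\nu+O\bigl(A(c)\,c^{-1/2}\ln^2c\bigr).$$
The transform of $Q_1$ is supported in $[-1,1]$, and $\int Q_1=\widehat{g'}(c)$. Part 1 of Lemma 4 therefore gives $\int Q_1\,d\nu=c\,\widehat{g'}(c)+o(A(c))$. Hence $2|J_1|=(1+o(1))A(c)$.

The Fejér kernel $\Phi(x)=\sum_{|m|<L}(1-|m|/L)e^{2\pi imx}$ takes values in $[0,L]$. Choose a real $\theta$ with $e^{2\pi i\theta}J_1=-|J_1|$. Then
$$-L\int w\,(G')^-\le\int w(u)\Phi(\theta-cu)G'(u)\,du=J_0-(1-1/L+o(1))A(c).$$
Since $J_0=(w*G')(0)$, this proves (6). $\Box$

**Theorem 2.** *If $P\in\mathscr P_+$ and $s_n$ is eventually monotone, then*
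$$\liminf_{n\to\infty}\Bigl(\pi^2s_n-\ln\ln n-(r+\tfrac32)\ln\ln\ln n\Bigr)\ge\kappa_r.$$

*Proof.* In this proof the constants $C$ may depend on $P$. By Corollary 1 and Lemma 1, $F(u)\to\infty$ and
$$F'(u)\ge-Ce^{-u}M(u) \tag{8}$$
for all large $u$. After enlarging $C$, this holds for all $u\ge0$.

For $c>0$ let $\tau(c)=\min\{u;F(u)=c\}$. Then $M(\tau(c))=c$. As $c\to\infty$ we have $\tau(c)\to\infty$, and $ce^{-\tau(c)}\to0$ by Lemma 1.

*Step 1: the time spent near one level.* Fix $0<\delta<1$. We claim that
$$\limsup_{c\to\infty}A(c)\bigl(\tau(c)-\tau(c-\delta)\bigr)\le\delta. \tag{9}$$
Let $c$ be large, and put $U_0=\tau(c-\delta)>0$ and $U=\tau(c)$. Since $cA(c)\to0$, we may assume $U-U_0>2c$. Let $I=[U_0+c,\,U-c]$, and take $\nu$ and $G$ from Lemma 2. That lemma and (8) give
$$(G')^-(u)\le Cc\bigl(e^{-|u|}+e^{-|u-U|}\bigr)\qquad\text{for all real }u. \tag{10}$$
Since $G$ vanishes at $\pm\infty$, it follows that $\|G'\|_1=2\int(G')^-\le Cc$.

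By (8), $c-\delta-Cce^{-U_0}\le F\le c$ on $[U_0,U]$. Lemma 2 then gives
$$c-\delta-o(1)\le G\le c\qquad\text{uniformly on }[U_0,\,U-c/2]. \tag{11}$$
Also $G\le Cc$ everywhere, and $w$ decreases rapidly. So $w*G$ lies between $c-\delta-o(1)$ and $c+o(1)$ on $I$. By (10),
$$\bigl(w*(G')^-\bigr)(y)\le Cc\bigl((1+|y|)^{-3}+(1+|y-U|)^{-3}\bigr).$$
Consequently
$$\int_Iw*G'\le\delta+o(1),\qquad\int_Iw*(G')^-=O(1/c). \tag{12}$$

Let $E$ be the set of $y$ for which $|G(v)-G(y)|>e^{-\pi^2c+2\sqrt c}|v-y|$ for some $v$. The weak type inequality for the Hardy–Littlewood maximal function of $G'$ bounds its Lebesgue measure:
$$|E|\le C\|G'\|_1\,e^{\pi^2c-2\sqrt c}=o(1/A(c)).$$

If $y\in I\setminus E$, then $c'=G(y)$ lies in $[c-1,c]$ by (11). The function $e^{-\pi^2x+2\sqrt x}$ decreases for $x\ge1$, and $C_0c\le2C_0c'$. Hence $\nu$ is flat at $y$ with level $c'$. Moreover $A(c')\ge(1-o(1))A(c)$ by (2).

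The left side of (6) is non-negative for every $y$. Integrating it over $I$, and using Lemma 5 and (12), we get
$$(1-2/L-o(1))\,A(c)\,\bigl(U-U_0-2c-|E|\bigr)\le\delta+o(1)$$
for each fixed $L$. Letting $c\to\infty$ and then $L\to\infty$ proves (9).

*Step 2: summing over levels.* By (2), $A(c)/A(c-\delta)\to e^{-\pi^2\delta}$. So (9) can be written as
$$\tau(c)-\tau(c-\delta)\le\frac{\delta+o(1)}{1-e^{-\pi^2\delta}}\left(\frac1{A(c)}-\frac1{A(c-\delta)}\right).$$
Sum this along $c,c-\delta,c-2\delta,\dots$ down to a large fixed level. Since $1/A(c)\to\infty$, we obtain $\limsup A(c)\tau(c)\le\delta/(1-e^{-\pi^2\delta})$. Letting $\delta\to0$ gives $\limsup\pi^2A(c)\tau(c)\le1$. By (2), this means
$$\pi^2c\ge\ln\tau(c)+(r+\tfrac32)\ln(\pi^2c)+\kappa_r-o(1). \tag{13}$$

*Step 3: return to $s_n$.* Take $c=M(\ln n)+1/n$, so that $\tau(c)>\ln n$. First, (13) shows that $\pi^2c\ge\ln\ln n$ for large $n$. Substituting this into the right side of (13) gives
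$$\pi^2M(\ln n)\ge\ln\ln n+(r+\tfrac32)\ln\ln\ln n+\kappa_r-o(1).$$
The maximum $M(\ln n)$ is attained at a point $v_n\le\ln n$, and $v_n\to\infty$. With $m=\lfloor e^{v_n}\rfloor$, Lemma 1 and eventual monotonicity give $M(\ln n)=s_m+o(1)\le s_n+o(1)$. $\Box$

Theorem 2 yields a condition on the probabilities themselves. For real $b$ and large $k$, put
$$X_b(k)=\frac{\pi^2k}{\ln k+(r+\frac12)\ln\ln k+b}.$$

**Theorem 3.** *Let $P\in\mathscr P_+$ and $b<b_r$.*

1. *If $s_n$ is eventually monotone, then $\sum_{j>k}p_j>e^{-X_b(k)}$ for all large $k$.*
2. *If $p_k=O(e^{-X_b(k)})$, then $s_n$ oscillates.*

*Proof.* Put $T_k=\sum_{j>k}p_j$ and $V=X_b(k)$. Since $\int_{-\infty}^vg\le\min(1,e^v)$,
$$\int_{-\infty}^VF\le k+e^VT_k.$$
Suppose that $s_n$ is eventually monotone. Theorem 2 and Lemma 1 give $\pi^2F(u)\ge\ln u+(r+\frac32)\ln\ln u+\kappa_r-o(1)$. We also have $\ln V=\ln k-\ln\ln k+\ln\pi^2+o(1)$. Hence
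$$\pi^2\int_{-\infty}^VF\ge V\bigl(\ln V+(r+\tfrac32)\ln\ln V+\kappa_r-1-o(1)\bigr)=\pi^2k+(b_r-b-o(1))V.$$
Comparing the two displays shows that $e^VT_k\to\infty$. This proves part 1.

For part 2, choose $b<b'<b_r$. The function $X_{b'}$ is eventually increasing, and $X_b(j)-X_{b'}(j)\sim\pi^2(b'-b)j/\ln^2j$. Therefore
$$e^{X_{b'}(k)}T_k=O\Bigl(\sum_{j>k}e^{X_{b'}(j)-X_b(j)}\Bigr)=o(1).$$
By part 1 applied to $b'$, the sequence $s_n$ is not eventually monotone. $\Box$

## 3. Constructed Examples.

All the examples rest on one expansion, which separates the drift of $F$ from its ripple. Constants in this section may depend on the distribution.

**Lemma 6.** *Suppose that $x_k=X(k)$ for all large $k$, where $X$ is three times continuously differentiable and*
$$X'(z)\asymp1/\ln z,\qquad X''(z)=O(z^{-1}),\qquad X'''(z)=O(z^{-2}).$$
*For real $z\to\infty$, put $u=X(z)$, $c=1/X'(z)$ and $d=-c^3X''(z)$. Then $F(u)=c+o(1)$ and*
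$$F'(u)=d\,\bigl(1+O(1/c)\bigr)+A(c)\bigl(\cos\Theta(z)+O(1/c)\bigr)+O(z^{-3/2}),$$
*where $\Theta$ is continuous and tends to infinity.*

*Proof.* Let $v_k=(z-k)/c$ and $\gamma=d/(2c)$. For $|k-z|\le\ln^3z$, Taylor's formula gives
$$u-x_k=v_k+\gamma v_k^2+O(z^{-2}\ln^9z),\qquad\gamma v_k^2=O(z^{-1}\ln^6z).$$
For such $k$, and for $f=g$ or $f=g'$, it follows that
$$f(u-x_k)=f(v_k)+\gamma v_k^2f'(v_k)+O(z^{-2}\ln^{12}z).$$
For the other letters, $|u-x_k|\ge|k-z|/(C\ln(k+z))$. By exponential decay they contribute $O(z^{-2})$ in total. The same bound holds for the sum of $|f(v_k)|+|\gamma v_k^2f'(v_k)|$ over all integers $k$ with $|k-z|>\ln^3z$. Thus
$$\sum_kf(u-x_k)=\sum_{k\in\mathbb Z}f(v_k)+\gamma\sum_{k\in\mathbb Z}v_k^2f'(v_k)+O(z^{-3/2}). \tag{14}$$

For a Schwartz function $\varphi$, Poisson summation reads $\sum_{k\in\mathbb Z}\varphi(v_k)=c\sum_m\hat\varphi(mc)e^{2\pi imz}$. With $f=g$, this turns (14) into $F(u)=c+o(1)$.

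Now take $f=g'$. The first sum on the right of (14) has no constant Fourier term. By (2) it equals
$$A(c)\bigl(\cos(2\pi z+\vartheta(c))+O(1/c)\bigr),$$
where $\vartheta$ is a continuous argument of $\widehat{g'}$ on $(0,\infty)$. By (3), $\vartheta(c)=O(c\ln c)=o(z)$, so we may take $\Theta(z)=2\pi z+\vartheta(c)$. Finally $\int v^2g''(v)\,dv=2$, so the second term in (14) equals $\gamma c\,(2+O(1/c))=d\,(1+O(1/c))$. $\Box$

Consider any distribution such that, for all large $k$,
$$p_k\propto e^{-\pi^2k/D(k)},\qquad D(z)=\lambda\ln z+\sigma\ln\ln z+b+\frac\theta{\sqrt{\ln z}}, \tag{15}$$
where $\lambda>0$ and $\sigma,b,\theta$ are real. Lemma 6 applies with $X(z)=\pi^2z/D(z)$ plus a constant. Write $\ell=\ln z$. From $zD'=\lambda+O(1/\ell)$ and $z^2D''=-\lambda+O(1/\ell)$ we find
$$\pi^2c=D+\lambda+O(1/\ell),\qquad d=\frac{\lambda D}{\pi^4z}\bigl(1+O(1/\ell)\bigr). \tag{16}$$
By (2), the ratio $\varrho=A(c)/d$ of ripple to drift satisfies
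$$\ln\varrho=\ell-D+(r+\tfrac12)\ln D+\kappa_r+\ln(\pi^2/\lambda)-\lambda+O(1/\ell). \tag{17}$$

Let $n=\lfloor e^{X(z)}\rfloor$. Since $u\asymp z/\ell$ and $M(u)=O(\ell)$, Lemmas 1 and 6 give $s_n=c+o(1)$ and
$$\frac{n(s_{n+1}-s_n)}d=1+O(1/\ell)+\varrho\,\bigl(\cos\Theta(z)+O(1/\ell)\bigr).$$
Every large $n$ arises from some $z$, and $\cos\Theta(z)$ takes each of the values $\pm1$ at arbitrarily large $z$. We therefore have the following criterion:
$$\begin{aligned}\ell\ln\varrho\to-\infty&\quad\Longrightarrow\quad s_n\text{ is eventually strictly increasing},\\ \ell\ln\varrho\to+\infty&\quad\Longrightarrow\quad s_n\text{ oscillates}.\end{aligned} \tag{18}$$

The first example shows that $b_r$ cannot be increased in Theorem 3.

**Example 1.** Let $p_k\propto e^{-X_b(k)}$ for large $k$. This is (15) with $\lambda=1$, $\sigma=r+\frac12$ and $\theta=0$. By (17),
$$\ln\varrho=b_r-b+(r+\tfrac12)^2\,\frac{\ln\ell}\ell+O(1/\ell).$$
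So $s_n$ is eventually strictly increasing if $b>b_r$, and it oscillates if $b\le b_r$. This settles the endpoint for this family. We do not decide whether part 2 of Theorem 3 holds for arbitrary $P\in\mathscr P_+$ at $b=b_r$.

The second example shows that Theorem 2 is sharp, and that so is the constant $\pi^2$ in Theorem 1.

**Example 2.** In (15) take $\lambda=1$, $\sigma=r+\frac12$, $b=b_r$ and $\theta=1$. Then $\ln\varrho=-\ell^{-1/2}+O(\ell^{-1}\ln\ell)$, so $s_n$ is eventually strictly increasing. By (16),
$$\pi^2s_n=\ell+(r+\tfrac12)\ln\ell+b_r+1+o(1).$$
We also have $\ln\ln n=\ell-\ln\ell+\ln\pi^2+o(1)$ and $\ln\ln\ln n=\ln\ell+o(1)$. Therefore
$$\pi^2s_n=\ln\ln n+(r+\tfrac32)\ln\ln\ln n+\kappa_r+o(1).$$
In this example $R(n)$ is bounded, $K(n)\ge\ln n$ for large $n$, and $\exp(\pi^2\max_{m\le n}s_m)=(\ln n)^{1+o(1)}$. So the factor $1+\varepsilon$ in Theorem 1 cannot be replaced by a number less than $1$.

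The third example displays the transition in a simpler family.

**Example 3.** Let $p_k\propto e^{-ak/\ln k}$ for large $k$, with $a>0$. This is (15) with $\lambda=\pi^2/a$ and $\sigma=b=\theta=0$. By (16), $t_n\sim a^{-1}\ln\ln n$, so the distribution lies in Domain 2. By (17),
$$\ln\varrho=(1-\pi^2/a)\,\ell+(r+\tfrac12)\ln\ell+O(1).$$
For every $r$, therefore, $s_n$ is eventually monotone if and only if $a<\pi^2$.

The last example separates the different values of $r$.

**Example 4.** Fix an integer $m\ge1$. In (15) take $\lambda=1$, $\sigma=m+1$ and $b=\theta=0$. Then $\ln\varrho=(r-m-\frac12)\ln\ell+O(1)$. For this one distribution, $s_n$ is eventually strictly increasing when $r\le m$ and oscillates when $r>m$.

## 4. A Statistical Implication.

The method of Good (1953) replaces an observed count $r$ by an estimate of the adjusted count
$$r_n^*=(r+1)\,\frac{\mathrm EN_{r+1}(n)}{\mathrm EN_r(n)}.$$
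This adjustment is usually thought of as a discount, $r_n^*\le r$, which frees probability for the unseen letters. Deleting one uniformly chosen observation from a sample of size $n>r$ gives the identity
$$n\bigl(\mathrm EN_r(n)-\mathrm EN_r(n-1)\bigr)=r\,\mathrm EN_r(n)-(r+1)\,\mathrm EN_{r+1}(n)=(r-r_n^*)\,\mathrm EN_r(n).$$
So the adjustment is a discount exactly when $\mathrm EN_r(n)\ge\mathrm EN_r(n-1)$. Applying Theorems 2 and 3 and Examples 1 and 2 with the second choice of $\beta_n$ in (1) gives the following.

**Corollary 2.** *Let $P\in\mathscr P_+$ and $r\ge1$. If $r_n^*\le r$ for all large $n$, then*
$$\mathrm EN_r(n)\ge\frac1{\pi^2r}\Bigl(\ln\ln n+(r+\tfrac32)\ln\ln\ln n+\kappa_r-o(1)\Bigr).$$
*If $p_k=O(e^{-X_b(k)})$ for some $b<b_r$, then $r_n^*-r$ changes sign infinitely often. Neither $\kappa_r$ nor $b_r$ can be increased.*

Thus membership of Domain 2 does not ensure that Good's adjustment eventually discounts singletons, even for probabilities as regular as those of Example 3. By Example 4, the adjustment may eventually discount each of the counts $1,\dots,m$ and yet inflate every larger count infinitely often. These statements concern the population quantity $r_n^*$. We make no claim that its sign changes can be detected from a single sample.
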